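# OPTIMAL SENSITIVITY BOUNDS FOR SYSTEMS OF PARAMETRIC MIXED QUASI-VARIATIONAL INCLUSIONS WITH SET-VALUED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite systems of parametric mixed quasi-variational inclusions in a Hilbert space. They involve Lipschitz mappings with compact, possibly nonconvex values, whose principal parts are strongly monotone in a relaxed sense, and maximal monotone mappings whose resolvents are Lipschitz in the unknown and the parameter. Under an explicit condition on the constants, we prove that the solution set is nonempty and compact. We also determine the best Lipschitz constant for its dependence on the parameter that the constants of the data allow. In dimension at least two, if the condition fails, some affine system with the same constants has no solution. For the system of Ding and Yao the condition is a single inequality, which replaces their contraction condition. If that system has convex-valued data satisfying their original monotonicity assumptions, the same inequality makes its full solution sets compact absolute retracts, with a continuous branch through every solution.

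*Mathematics Subject Classification.* 47J22, 49J40, 49J53.

*Key words and phrases.* System of quasi-variational inclusions, sensitivity analysis, best Lipschitz constant, resolvent operator, absolute retract.

## 1. Introduction

Sensitivity analysis asks how far the solutions of a variational problem can move when its data change. For variational inequalities, Dafermos [6] approached the question through projections. Agarwal, Huang and Tan [1] used resolvents to treat a system of inclusions with single-valued data. Ding and Yao [7] passed to a system with set-valued data. With the theorems of Nadler [14] and Lim [12] on set-valued contractions, they showed that its solution set is nonempty, closed and Lipschitz in the parameter. The resolvent method has since been applied to further classes of inclusions; see Cao [3] and Khan et al. [11]. It yields sufficient conditions and upper bounds.

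More precise results exist for one inclusion with single-valued data. Let the operator be $\alpha$-strongly monotone and $\ell$-Lipschitz. Nesterov and Scrimali [15] raised the admissible Lipschitz constant of the constraint from $1-\sqrt{1-\alpha^2/\ell^2}$, due to Noor and Oettli [16], to $\alpha/\ell$. For moving sets, Wachsmuth [20] proved this bound sharp and found the sharp bound $2\sqrt{\alpha\ell}/(\alpha+\ell)$ for gradient operators. He extended both bounds to maximal monotone mappings in [21]. For one inclusion with a convex-valued relaxed one-sided Lipschitz mapping, solvability and stability were studied by Rieger and Weth [19].

In this paper we determine the exact worst-case sensitivity of a coupled system with set-valued data. Theorems 3.1–3.3 give the exact range of constants that guarantees solvability, compactness of the solution set, and the best Lipschitz constant for each component. These constants are attained by single-valued systems in the plane, so set-valued and nonconvex data cause no loss. Theorem 3.4 is the resulting sharp form of Theorems 3.1 and 3.2 of [7], under weaker monotonicity assumptions. Theorem 3.5 gives retractions and continuous solution branches when the data of [7] have convex values.

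We do not require the resolvent reformulation to be a contraction. We describe its increments by a convex set of invertible linear operators, as in the inverse function theorems of Clarke [5], Ioffe [10], Páles [17] and Cibulka and Dontchev [4]. We then steer the residual to zero by the approachability argument of Blackwell [2], which preserves the exact constants of the linear problems.

## 2. Preliminaries

Throughout, $H\ne\{0\}$ is a real Hilbert space with closed unit ball $\mathbb B$, and $(\Omega,d_\Omega)$ is a metric space. We write $C(H)$ for the nonempty compact subsets of $H$ and $\tilde H$ for the Hausdorff distance. Products carry the Hilbert norm. For $x\in H^n$ put $|x|=(\|x_1\|,\dots,\|x_n\|)$. Vectors of $\mathbb R^n$ are compared componentwise, and $t_+=\max\{t,0\}$. We identify $\mathbb R^2$ with $\mathbb C$.

For $i=1,\dots,n$, let $U_i,V_i,E_i:H^n\times\Omega\to C(H)$, and let $M_i(\cdot,e,\lambda)$ be maximal monotone on $H$ for each $(e,\lambda)\in H\times\Omega$. Given $\lambda$, we seek $x\in H^n$ for which there are $u_i\in U_i(x,\lambda)$, $v_i\in V_i(x,\lambda)$ and $e_i\in E_i(x,\lambda)$ with

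$$0\in v_i+M_i(u_i,e_i,\lambda),\qquad i=1,\dots,n. \tag{2.1}$$

The set of such $x$ is denoted by $Sol(\lambda)$.

**Special cases.** (I) Let $A,B,C,D,E,F,G,Q,S:H\times\Omega\to C(H)$, let $m,N_1,N_2$ be single-valued, and let $w_1,w_2\in H$ and $\mu>0$. Suppressing $\lambda$ on the right, put

$$\mathcal G(x,y,\lambda)=A(x)\times B(x)\times C(y)\times D(y)\times E(y)\times F(x)\times G(x)\times Q(x)\times S(x).$$

The system of Ding and Yao [7] asks for $(x,y)$ and $\gamma=(a,b,c,d,e,f,g,q,s)\in\mathcal G(x,y,\lambda)$ with

$$\begin{cases}w_1\in N_1(a,b,c,d,\lambda)+M_1(g-m(x,\lambda),e,\lambda),\\ w_2\in y-x+\mu N_2(f,q,\lambda)+\mu M_2(y,s,\lambda).\end{cases}\tag{2.2}$$

This is (2.1) with $n=2$, with $\mu M_2$ in place of $M_2$, and with

$$\begin{aligned}U_1&=G(x)-m(x),& V_1&=N_1(A(x),B(x),C(y),D(y))-w_1,& E_1&=E(y),\\ U_2&=\{y\},& V_2&=y-x-w_2+\mu N_2(F(x),Q(x)),& E_2&=S(x).\end{aligned}$$

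(II) For $n=1$ and single-valued data, (2.1) includes the problem $0\in V(x,\lambda)+M(x-m(x,\lambda),\lambda)$ of [21].

(III) If $n=1$, $U_1(x)=E_1(x)=\{x\}$, $V_1$ is single-valued and $M_1(\cdot,e)$ is the normal cone mapping of a closed convex set depending on $e$, we obtain the quasi-variational inequality of [15].

**Definition 2.1.** Fix $\rho_1,\dots,\rho_n>0$. With $J_\rho^M=(I+\rho M)^{-1}$, set

$$\mathcal J_i(z,x,\lambda)=\{J_{\rho_i}^{M_i(\cdot,e,\lambda)}(z):e\in E_i(x,\lambda)\},\qquad z\in H.$$

For $v\in H^n$ write $\boldsymbol\rho v=(\rho_iv_i)_i$.

Recall that $J_\rho^M$ and $2J_\rho^M-I$ are nonexpansive. The first lemma is immediate from the definition.

**Lemma 2.1.** *A point $x$ belongs to $Sol(\lambda)$ if and only if, for each $i$, there are $u_i\in U_i(x,\lambda)$ and $v_i\in V_i(x,\lambda)$ with $u_i\in\mathcal J_i(u_i-\rho_iv_i,x,\lambda)$.*

**Definition 2.2.** For $0<\alpha\le\ell$ and $h\in H$, let

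$$K_{\alpha,\ell}(h)=\{w\in H:\langle w,h\rangle\ge\alpha\|h\|^2,\ \|w\|\le\ell\|h\|\}.$$

A mapping $G:H\to C(H)$ is *of type $(\alpha,\ell)$* if, for all $x,h\in H$ and $g\in G(x)$, some $\bar g\in G(x+h)$ satisfies $\bar g-g\in K_{\alpha,\ell}(h)$.

**Remark 2.1.** This definition imposes the Lipschitz condition and the relaxed one-sided Lipschitz condition for $-G$ (see [19]) on the same $\bar g$. In [7], monotonicity is required for every $\bar g$. That forces a Lipschitz $G$ to be single-valued (cf. [13]). Indeed, if $g,g'\in G(x)$, choose $\bar g\in G(x+t(g-g'))$ tending to $g'$ as $t\downarrow0$. Then $\langle\bar g-g,g-g'\rangle\ge0$ gives $g=g'$.

In contrast, $x\mapsto x+\frac12\{w\in\mathbb C:w^2=x\|x\|\}$ is of type $(\frac12,\frac32)$ and has no continuous selection.

**Definition 2.3.** Fix constants $0<\alpha_i^U\le\ell_i^U$ and $0<\alpha_i^V\le\ell_i^V$, and $n\times n$ matrices $\Lambda^U,\Lambda^V,\Lambda^J$ with nonnegative entries. Put

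$$K_i^U=K_{\alpha_i^U,\ell_i^U},\quad K_i^V=K_{\alpha_i^V,\ell_i^V},\quad \phi_i=\arccos\frac{\alpha_i^U}{\ell_i^U},\quad\psi_i=\arccos\frac{\alpha_i^V}{\ell_i^V}.$$

For numbers $s,a,b\ge0$, define

$$\Delta_i(s,a,b)=\min_{0\le t\le\pi/2}\Big[\big(s\ell_i^U\sin(t-\phi_i)-a\big)_+^2+\rho_i^2\big(s\ell_i^V\cos(t+\psi_i)-b\big)_+^2\Big]^{1/2}.$$

For vectors $a,b,c\in\mathbb R_+^n$, let $\mathcal S(a,b,c)$ be the set of $s\in\mathbb R^n_+$ such that

$$\Delta_i\big(s_i,(\Lambda^Us+a)_i,(\Lambda^Vs+b)_i\big)\le(\Lambda^Js+c)_i,\qquad i=1,\dots,n.\tag{2.3}$$

Each $\Delta_i$ is continuous, positively homogeneous, nonincreasing in its last two arguments, and zero when its first argument is zero. The next lemma gives its geometric meaning. We omit the index $i$.

**Lemma 2.2.** *Let $s,a,b,c\ge0$.*

(a) *Suppose that $\|h\|=s$, $u\in K^U(h)+a\mathbb B$, $v\in K^V(h)+b\mathbb B$, $\|\delta\|\le c$ and $\langle u-\delta,\rho v-\delta\rangle\le0$. Then $\Delta(s,a,b)\le c$.*

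(b) *If $\Delta(s,a,b)\le c$, there are complex numbers $\kappa\in K^U(1)$ and $\kappa'\in K^V(1)$, complex numbers $\theta,\theta',\theta''$ of modulus at most one, and an orthonormal basis $\nu,\nu'$ of $\mathbb R^2$ such that*

$$\langle\kappa s+\theta a-\theta''c,\nu'\rangle=0,\qquad\langle\rho(\kappa's+\theta'b)-\theta''c,\nu\rangle=0.\tag{2.4}$$

*Proof.* Put $X(t)=s\ell^U\sin(t-\phi)-a$ and $Y(t)=\rho(s\ell^V\cos(t+\psi)-b)$.

(a) We may assume $s>0$. Let $u_1,v_1$ be the components of $u,\rho v$ along $h/s$. Let $u_2,v_2$ be the norms of their components orthogonal to $h$. An element of $K^U(h)$ has component at least $s\ell^U\cos\phi$ along $h/s$, and orthogonal component of norm at most $s\ell^U\sin\phi$. The analogous bounds hold for $K^V(h)$. Hence, for $t\in[0,\pi/2]$,

$$X(t)\le u_1\sin t-u_2\cos t,\qquad Y(t)\le v_1\cos t-v_2\sin t.\tag{2.5}$$

Both right-hand sides are nonpositive at $t=\pi/2$ if $u_1\le0$, and at $t=0$ if $v_1\le0$. The same holds at $t=\arctan(u_2/u_1)$ if $u_1,v_1>0$ and $u_1v_1\le u_2v_2$. In these cases $\Delta(s,a,b)=0$.

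In the remaining case, $u_1,v_1>0$ and the matrix

$$W=\begin{pmatrix}u_1&-u_2\\-v_2&v_1\end{pmatrix}$$

has positive determinant. The off-diagonal entries of $W^{\mathsf T}W$ are nonpositive. So the least singular value of $W$ is attained at a vector $(\sin t,\cos t)$ with $t\in[0,\pi/2]$. By (2.5) and the formula for this singular value,

$$\begin{aligned}2\Delta(s,a,b)&\le\sqrt{(u_1+v_1)^2+(u_2-v_2)^2}-\sqrt{(u_1-v_1)^2+(u_2+v_2)^2}\\&\le\|u+\rho v\|-\|u-\rho v\|.\end{aligned}$$

The assumption on the inner product says that $\|u+\rho v-2\delta\|\le\|u-\rho v\|$. Thus the last difference is at most $2c$.

(b) Take a minimizing $t$, and let $\nu=(\cos t,\sin t)$ and $\nu'=(\sin t,-\cos t)$. For $\beta\in[0,1]$ put $\kappa=(\alpha^U,\beta\ell^U\sin\phi)$ and $\theta=-\beta\nu'$. The number $\langle\kappa s+\theta a,\nu'\rangle$ is nonnegative at $\beta=0$ and equals $X(t)$ at $\beta=1$. It therefore equals $X(t)_+$ for some $\beta$.

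Likewise, $\kappa'=(\alpha^V,-\beta'\ell^V\sin\psi)$ and $\theta'=-\beta'\nu$ give $\langle\rho(\kappa's+\theta'b),\nu\rangle=Y(t)_+$ for some $\beta'\in[0,1]$. The vector $X(t)_+\nu'+Y(t)_+\nu$ has norm at most $c$, so it can be written as $\theta''c$ with $\theta''$ of modulus at most one. □

The following lemma is of Perron–Frobenius type.

**Lemma 2.3.** *The equality $\mathcal S(0,0,0)=\{0\}$ holds if and only if there is $\bar s\in(0,\infty)^n$ such that*

$$(\Lambda^J\bar s)_i<\Delta_i\big(\bar s_i,(\Lambda^U\bar s)_i,(\Lambda^V\bar s)_i\big),\qquad i=1,\dots,n.\tag{2.6}$$

*In that case each $\mathcal S(a,b,c)$ has a greatest element $\mathbf s(a,b,c)$. The mapping $\mathbf s$ is nondecreasing and positively homogeneous, and $\|\mathbf s(a,b,c)\|\le \mathrm{const}\cdot\|(a,b,c)\|$.*

*Proof.* The $i$-th inequality in (2.3) is preserved when the coordinates $s_k$, $k\ne i$, increase. Hence the closed set $\mathcal S(a,b,c)$, which contains $0$, is stable under componentwise maxima. If it is bounded, a maximizer of $\sum_i s_i$ is its greatest element.

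Assume (2.6). Choose $\varepsilon>0$ such that, for all $i$,

$$(\Lambda^J\bar s)_i+\varepsilon<\Delta_i\big(\bar s_i,(\Lambda^U\bar s)_i+\varepsilon,(\Lambda^V\bar s)_i+\varepsilon\big).$$

Let $0\neq s\in\mathcal S(a,b,c)$, and let $\tau=\max_k s_k/\bar s_k$ be attained at $i$. If all entries of $a,b,c$ were at most $\tau\varepsilon$, the displayed inequality multiplied by $\tau$ would contradict (2.3). Thus $\tau\le\|(a,b,c)\|/\varepsilon$. This proves the bound and $\mathcal S(0,0,0)=\{0\}$. Monotonicity and homogeneity of $\mathbf s$ follow from (2.3).

Conversely, let $\mathcal S(0,0,0)=\{0\}$ and $\mathbf 1=(1,\dots,1)$. The set $\mathcal S(\mathbf 1,\mathbf 1,\mathbf 1)$ is bounded, since otherwise normalization would give a unit vector in $\mathcal S(0,0,0)$. At its greatest element $\bar s$ all inequalities (2.3) are equalities, because a strict $i$-th inequality would allow us to increase $\bar s_i$. These equalities imply $\bar s_i>0$ and (2.6). □

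The last lemma transfers estimates from linear to set-valued problems. Its proof uses the minimax theorem [9]: $\min_D\sup_{\mathcal T}f=\sup_{\mathcal T}\min_Df$ when $D$ is compact and convex, $\mathcal T$ is convex, and $f$ is affine in each variable and continuous on $D$.

**Lemma 2.4.** *Let $X,Y$ be Hilbert spaces. Let $Z\subset X\times Y\times\Omega$ have a closed section over each $\lambda$, and let $r:Z\to X$ be continuous. Let $\mathcal T$ be a nonempty convex set of invertible linear operators on $X$ with $\|T\|,\|T^{-1}\|\le c_0$. Suppose that $\Sigma:Z\times X\to Z$ satisfies, for all $\omega=(p,\gamma,\lambda)\in Z$ and $h\in X$,*

$$\Sigma(\omega,h)=(p+h,\bar\gamma,\lambda),\quad\|\bar\gamma-\gamma\|\le c_0\|h\|,\quad r(\Sigma(\omega,h))-r(\omega)\in\mathcal Th.\tag{2.7}$$

*Then for each $\varepsilon>0$ there is a mapping $R:Z\to r^{-1}(0)$ which preserves $\lambda$ and fixes every point of $r^{-1}(0)$, such that the first component $\bar p$ of $R(\omega)$ satisfies*

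$$\operatorname{dist}\big(\bar p-p,\ \operatorname{co}\{-T^{-1}r(\omega):T\in\mathcal T\}\big)\le\varepsilon\|r(\omega)\|.\tag{2.8}$$

*If $\Sigma$ is continuous, so is $R$.*

*Proof.* Let $\mathcal D=\operatorname{co}\{-T^{-1}:T\in\mathcal T\}$ and fix a positive integer $N$. Take $b,e\in X$ with $b\ne0$. Apply the minimax theorem to $f(h,T)=\langle Th+b,e\rangle$ on the weakly compact set $D=\overline{\mathcal Db}$. Since $f(-T^{-1}b,T)=0$, some $h\in D$ satisfies $\sup_Tf(h,T)\le0$. Consequently some $W\in\mathcal D$ satisfies

$$\sup_{T\in\mathcal T}\langle TWb+b,e\rangle<\|b\|^2/N.$$

This condition is open in $(b,e)$ and convex in $W$. A locally finite partition of unity on $(X\setminus\{0\})\times X$ therefore gives a continuous mapping $h$ with

$$h(b,e)\in\mathcal Db,\qquad\langle Th(b,e)+b,e\rangle\le\|b\|^2/N\quad(T\in\mathcal T).\tag{2.9}$$

As $\|h(b,e)\|\le c_0\|b\|$, it extends continuously by $h(0,e)=0$.

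Given $\omega$, put $b=r(\omega)$ and $\omega_0=\omega$. Define

$$e_k=r(\omega_k)-(1-k/N)b,\qquad\omega_{k+1}=\Sigma\big(\omega_k,h(b,e_k)/N\big).$$

Then $e_0=0$, and (2.7) gives $e_{k+1}=e_k+(T_kh(b,e_k)+b)/N$ for some $T_k\in\mathcal T$. By (2.9),

$$\|e_{k+1}\|^2\le\|e_k\|^2+\big(2+(1+c_0^2)^2\big)\|b\|^2/N^2.$$

Set $\Psi(\omega)=\omega_N$ and $q=\big((2+(1+c_0^2)^2)/N\big)^{1/2}$. Since $r(\omega_N)=e_N$, we obtain $\|r(\Psi\omega)\|\le q\|r(\omega)\|$. The mapping $\Psi$ changes $p$ by an average of points of the convex set $\mathcal Db$. It changes $\gamma$ by at most $c_0^2\|b\|$.

Choose $N$ so that $q<1$ and $c_0q/(1-q)\le\varepsilon$. The iterates $\Psi^k\omega$ converge in the section over $\lambda$ to a zero $R(\omega)$ of $r$. All iterations after the first change $p$ by a total of at most $\varepsilon\|b\|$, which proves (2.8). Zeros of $r$ do not move. The convergence is uniform where $r$ is bounded, hence locally uniform. This gives the continuity statement. □

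## 3. Existence and sensitivity analysis

**Theorem 3.1.** *Suppose that, for all $i$, $x,\xi\in H^n$, $z\in H$ and $\lambda\in\Omega$:*

(i) *for each $u\in U_i(x,\lambda)$, some $\bar u\in U_i(x+\xi,\lambda)$ satisfies $\bar u-u\in K_i^U(\xi_i)+(\Lambda^U|\xi|)_i\mathbb B$;*

(ii) *for each $v\in V_i(x,\lambda)$, some $\bar v\in V_i(x+\xi,\lambda)$ satisfies $\bar v-v\in K_i^V(\xi_i)+(\Lambda^V|\xi|)_i\mathbb B$;*

(iii) *$\mathcal J_i$ has compact values and $\tilde H(\mathcal J_i(z,x,\lambda),\mathcal J_i(z,x+\xi,\lambda))\le(\Lambda^J|\xi|)_i$.*

*If (2.6) holds for some $\bar s\in(0,\infty)^n$, then $Sol(\lambda)$ is nonempty and compact for every $\lambda$. It is a singleton if all $U_i,V_i,E_i$ are single-valued.*

*Proof.* Let $X=H^n\times H^n$. Let $Z$ consist of the triples $(p,\gamma,\lambda)$ with $p=(x,z)\in X$ and $\gamma=(u,v,j)\in(H^n)^3$, where

$$u_i\in U_i(x,\lambda),\qquad v_i\in V_i(x,\lambda),\qquad j_i\in\mathcal J_i(z_i,x,\lambda).$$

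Its sections are closed, because these compact-valued mappings are Lipschitz in $(x,z)$. Define

$$r=(u-j,\ \boldsymbol\rho v+z-j).\tag{3.1}$$

By Lemma 2.1, $Sol(\lambda)$ is the set of $x$-components of the zeros of $r$ over $\lambda$.

*Step 1: the linear problems.* Let $\mathcal T$ consist of all operators on $X$ of the form

$$T(\xi,\zeta)=\big(P\xi-W(\xi,\zeta),\ \boldsymbol\rho P'\xi+\zeta-W(\xi,\zeta)\big),$$

where

$$(P\xi)_i=P_{i0}\xi_i+\sum_{k=1}^nP_{ik}\xi_k,\qquad(P'\xi)_i=P'_{i0}\xi_i+\sum_{k=1}^nP'_{ik}\xi_k,$$

$$W(\xi,\zeta)_i=W_{i0}\zeta_i+\sum_{k=1}^nW_{ik}\xi_k.$$

The blocks are linear operators on $H$ such that, for all $h\in H$ and $k\ge1$,

$$\begin{gathered}P_{i0}h\in K_i^U(h),\qquad P'_{i0}h\in K_i^V(h),\qquad\|2W_{i0}-I\|\le1,\\ \|P_{ik}\|\le\Lambda^U_{ik},\qquad\|P'_{ik}\|\le\Lambda^V_{ik},\qquad\|W_{ik}\|\le\Lambda^J_{ik}.\end{gathered}\tag{3.2}$$

The set $\mathcal T$ is bounded and convex. We claim that, for $T\in\mathcal T$ and $u^0,v^0,j^0\in H^n$,

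$$T(\xi,\zeta)+(u^0-j^0,\boldsymbol\rho v^0-j^0)=0\quad\Longrightarrow\quad|\xi|\le\mathbf s(|u^0|,|v^0|,|j^0|).\tag{3.3}$$

Indeed, put $\hat u=P\xi+u^0$, $\hat v=P'\xi+v^0$ and $\delta_i=j_i^0+\sum_{k\ge1}W_{ik}\xi_k$. The equation says that

$$\hat u_i-\delta_i=W_{i0}\zeta_i,\qquad\rho_i\hat v_i-\delta_i=W_{i0}\zeta_i-\zeta_i.$$

The inner product of these two vectors is $\frac14(\|(2W_{i0}-I)\zeta_i\|^2-\|\zeta_i\|^2)\le0$. Lemma 2.2(a) gives $|\xi|\in\mathcal S(|u^0|,|v^0|,|j^0|)$, proving (3.3).

Take $j^0=0$ and note that $\zeta=\hat u-\boldsymbol\rho\hat v$. By Lemma 2.3 there is $c_0$ such that

$$\|h\|\le c_0\|Th\|\qquad(h\in X,\ T\in\mathcal T).\tag{3.4}$$

Let $T_0$ have the blocks $P_{i0}=\alpha_i^UI$, $P'_{i0}=\alpha_i^VI$ and $W_{i0}=\frac12I$, with all other blocks zero. It is invertible since $\alpha_i^U+\rho_i\alpha_i^V>0$. By (3.4) and the Neumann series, invertibility propagates along segments in $\mathcal T$. Hence every $T\in\mathcal T$ is invertible, with $\|T^{-1}\|\le c_0$.

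*Step 2: increments.* Start at a point of $Z$ and change $(x,z)$ by $(\xi,\zeta)$. Choose $\bar u,\bar v$ by (i) and (ii). To choose $\bar j_i$, first change $z_i$ in the resolvent that produces $j_i$, and then use (iii). This gives

$$\begin{aligned}\bar u_i-u_i&\in K_i^U(\xi_i)+(\Lambda^U|\xi|)_i\mathbb B,\\ \bar v_i-v_i&\in K_i^V(\xi_i)+(\Lambda^V|\xi|)_i\mathbb B,\\ \bar j_i-j_i&\in\tfrac12\zeta_i+\big(\tfrac12\|\zeta_i\|+(\Lambda^J|\xi|)_i\big)\mathbb B.\end{aligned}\tag{3.5}$$

Any increments satisfying (3.5) equal $P\xi$, $P'\xi$ and $W(\xi,\zeta)$ for some blocks satisfying (3.2). This follows from two facts.

First, a vector of norm at most $\sum_kc_k\|h_k\|$, with $c_k\ge0$, equals $\sum_kB_kh_k$ for operators $B_k$ of rank at most one with $\|B_k\|\le c_k$.

Second, each $w\in K_{\alpha,\ell}(h)$ equals $Bh$ for a linear $\alpha$-strongly monotone $B$ with $\|B\|\le\ell$. If $w$ is a multiple of $h$, take a multiple of $I$. Otherwise, take the rotation and dilation of $\operatorname{span}\{h,w\}$ that sends $h$ to $w$, and extend it by $\alpha I$ on the orthogonal complement.

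Thus our choices define a mapping $\Sigma$ satisfying (2.7), after enlarging $c_0$. Lemma 2.4 gives a zero of $r$ over each $\lambda$.

If the data are single-valued, $\gamma$ is determined by $(p,\lambda)$. Two zeros over $\lambda$ then satisfy $T(\bar p-p)=0$ for some $T\in\mathcal T$, so they coincide.

*Step 3: compactness.* Let $\omega^k=(p^k,\gamma^k,\lambda)$ be zeros of $r$. For any fixed $p$, the points $\Sigma(\omega^k,p-p^k)$ lie in the compact fibre of $Z$ over $(p,\lambda)$. Their residuals have the form $T_k(p-p^k)$ with $T_k\in\mathcal T$, and form a relatively compact sequence.

Taking $p=0$ and using (3.4), we see that $(p^k)$ is bounded. Pass to a subsequence with $p^k\rightharpoonup p$, and use the same observation for this $p$. Along a further subsequence, $h^k=p-p^k$ satisfies $T_kh^k\to r^*$.

Let $\Pi$ be the orthogonal projection of $H$ onto the span of the $2n$ components of $r^*$, and let $\Pi^\perp=I-\Pi$. Both act componentwise on $X$. Conditions (3.2) are preserved by compressions and orthogonal sums, so

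$$\tilde T_k=\Pi^\perp T_k\Pi^\perp+\Pi T_0\Pi\in\mathcal T.$$

Since $\Pi$ has finite rank, $\Pi h^k\to0$. Therefore $\tilde T_kh^k\to\Pi^\perp r^*=0$, and (3.4) yields $p^k\to p$.

By (2.7), the distance from $\omega^k$ to the compact fibre over $(p,\lambda)$ tends to zero. A subsequence thus converges to a zero of $r$. The zero set over $\lambda$ is compact, and so is its projection $Sol(\lambda)$. □

**Theorem 3.2.** *Let the hypotheses of Theorem 3.1, including (2.6), hold.*

(a) *For arbitrary $x,u,v\in H^n$ and $\lambda\in\Omega$, put*

$$a_i=\operatorname{dist}(u_i,U_i(x,\lambda)),\quad b_i=\operatorname{dist}(v_i,V_i(x,\lambda)),\quad c_i=\operatorname{dist}(u_i,\mathcal J_i(u_i-\rho_iv_i,x,\lambda)).$$

*Then some $\bar x\in Sol(\lambda)$ satisfies $|\bar x-x|\le\mathbf s(a,b,c)$.*

(b) *Suppose also that $U_i,V_i,\mathcal J_i$ are Lipschitz in $\lambda$ with constants $L_i^U,L_i^V,L_i^J$, uniformly in the other arguments. Put $s^*=\mathbf s(L^U,L^V,L^J)$. For all $\lambda,\bar\lambda\in\Omega$ and $x\in Sol(\lambda)$, there is $\bar x\in Sol(\bar\lambda)$ with*

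$$\|\bar x_i-x_i\|\le s_i^*\,d_\Omega(\lambda,\bar\lambda),\qquad i=1,\dots,n.\tag{3.6}$$

*In particular, $\tilde H(Sol(\lambda),Sol(\bar\lambda))\le\|s^*\|\,d_\Omega(\lambda,\bar\lambda)$.*

*Proof.* (a) Put $z=u-\boldsymbol\rho v$. Choose nearest points $u_i+u_i^0$, $v_i+v_i^0$ and $u_i+j_i^0$ in the three sets. They define a point of $Z$ over $((x,z),\lambda)$ with residual

$$r^0=(u^0-j^0,\boldsymbol\rho v^0-j^0).$$

By (3.3), all vectors $-T^{-1}r^0$ lie in the convex set $\{(\xi,\zeta):|\xi|\le\mathbf s(a,b,c)\}$. For every $\varepsilon>0$, Lemma 2.4 therefore gives $x^\varepsilon\in Sol(\lambda)$ with

$$|x^\varepsilon-x|\le\mathbf s(a,b,c)+\varepsilon\|r^0\|\mathbf 1.$$

Since $Sol(\lambda)$ is compact, we may pass to a limit as $\varepsilon\to0$.

(b) Take $u,v$ associated with $x$ by Lemma 2.1, and apply (a) at $\bar\lambda$. Then $(a,b,c)\le d_\Omega(\lambda,\bar\lambda)(L^U,L^V,L^J)$. Lemma 2.3 gives (3.6). □

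Neither (2.6) nor $s^*$ can be improved. The examples below extend the planar construction in [20, Theorem 3.6].

**Theorem 3.3.** *Let $\dim H\ge2$ and $\lambda_0\in\Omega$. Fix arbitrary constants as in Definitions 2.1 and 2.3, and $L^U,L^V,L^J\in\mathbb R^n_+$.*

(a) *If (2.6) has a positive solution, some system with single-valued $U_i,V_i,E_i$ satisfies the hypotheses of Theorem 3.2(b), and its solution obeys $|x(\lambda)-x(\lambda_0)|=s^*d_\Omega(\lambda,\lambda_0)$ for all $\lambda$.*

(b) *Otherwise, some parameter-independent system with affine $U_i,V_i,E_i$ and affine resolvents satisfies (i)–(iii) of Theorem 3.1 and has no solution.*

*Proof.* First let $H=\mathbb C$. For an orthonormal basis $\nu,\nu'$, define

$$M_\rho^\nu(u,e)=N_{\mathbb R\nu}(u-e)-e/\rho,$$

where $N_{\mathbb R\nu}$ is the normal cone mapping of the line $\mathbb R\nu$. This mapping is maximal monotone in $u$, and its resolvent with step $\rho$ is $z\mapsto\langle z,\nu\rangle\nu+e$. Moreover,

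$$0\in v+M_\rho^\nu(u,e)\iff\langle u-e,\nu'\rangle=0\ \text{ and }\ \langle\rho v-e,\nu\rangle=0.\tag{3.7}$$

(a) Apply Lemma 2.2(b) to each of the inequalities expressing $s^*\in\mathcal S(L^U,L^V,L^J)$. With $\tau=d_\Omega(\lambda,\lambda_0)$, set

$$\begin{aligned}U_i&=\kappa_ix_i+\theta_i(\Lambda^Ux+\tau L^U)_i,& V_i&=\kappa_i'x_i+\theta_i'(\Lambda^Vx+\tau L^V)_i,\\ E_i&=\theta_i''(\Lambda^Jx+\tau L^J)_i,& M_i&=M_{\rho_i}^{\nu_i}.\end{aligned}$$

These data have the prescribed constants. By (2.4) and (3.7), $x=\tau s^*$ is a solution. It is unique by Theorem 3.1.

(b) Lemma 2.3 gives $0\ne s\in\mathcal S(0,0,0)$. Use the same construction for this $s$, without the parameter terms. By (3.7), the system consists of $2n$ homogeneous real linear equations in $2n$ unknowns, and has the nonzero solution $s$. Some right-hand side therefore makes it unsolvable. Every right-hand side can be produced by adding constants to the $U_i$ and $V_i$.

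In general, write $H=\mathbb C\oplus H'$. On $H'$ use $U_i=\alpha_i^Ux_i$, $V_i=\alpha_i^Vx_i$, $E_i=0$ and $M_i=0$. The constants are preserved, and every solution has zero components in $H'$. □

**Remark 3.1.** In special case (II), let $V$ be $\alpha$-strongly monotone and $\ell$-Lipschitz, and let $m$ be $\ell_m$-Lipschitz. Then (2.6) becomes $\ell_m<\alpha/\ell$. If $V$ is a gradient, $V-\frac{\alpha+\ell}2I$ is $\frac{\ell-\alpha}2$-Lipschitz. Taking $\alpha^V=\ell^V=\frac{\alpha+\ell}2$ and $\Lambda^V=\frac{\ell-\alpha}2$ gives $\ell_m<2\sqrt{\alpha\ell}/(\alpha+\ell)$. In special case (III) the resolvents do not depend on $\rho$, and $\Delta(1,0,0)\to\alpha/\ell$ as $\rho\to\infty$. Thus the solvability thresholds of [15], [20] and [21] are instances of (2.6).

We now turn to system (2.2). Each Lipschitz condition below is uniform in the remaining arguments.

**(D1)** The mappings $A,\dots,S,m$ are Lipschitz in their first argument with constants $\ell_A,\dots,\ell_S,\ell_m$. The mapping $N_1$ is Lipschitz in its first four arguments with constants $\ell_1,\dots,\ell_4$, and $N_2$ in its first two with constants $k_1,k_2$. For a fixed $\rho>0$, the resolvent $J_\rho^{M_1(\cdot,e,\lambda)}(z)$ is $\sigma$-Lipschitz in $e$. The resolvent $J_\mu^{M_2(\cdot,s,\lambda)}(z)$ is $\eta$-Lipschitz in $s$.

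Put $\Gamma_1=\ell_1\ell_A+\ell_2\ell_B$ and $\Gamma_2=\ell_3\ell_C+\ell_4\ell_D$.

**(D2)** For all $c,d,q,\lambda$, the mappings

$$G(\cdot,\lambda),\qquad N_1(A(\cdot,\lambda),B(\cdot,\lambda),c,d,\lambda),\qquad N_2(F(\cdot,\lambda),q,\lambda)$$

are of types $(\alpha_G,\ell_G)$, $(\alpha_{A,B},\Gamma_1)$ and $(\alpha_F,k_1\ell_F)$, respectively.

**(D3)** The mappings $A,\dots,S,m,N_1,N_2$ and the two resolvents are Lipschitz in $\lambda$, with constants $L_A,\dots,L_S,L_m,L_{N_1},L_{N_2},L_{M_1},L_{M_2}$.

Ding and Yao assume (D1), (D3) and the following condition.

**(D2\*)** The three mappings in (D2) are strongly monotone, for all pairs of their values, with constants $\alpha_G,\alpha_{A,B},\alpha_F$.

Choosing nearest points shows that (D1) and (D2\*) imply (D2).

Let $\phi=\arccos(\alpha_G/\ell_G)$ and $\psi=\arccos(\alpha_{A,B}/\Gamma_1)$. Form $\Delta_1$ from $(\alpha_G,\ell_G)$, $(\alpha_{A,B},\Gamma_1)$ and $\rho$. Put

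$$\begin{gathered}\Theta_0=\sqrt{1-2\mu\alpha_F+\mu^2k_1^2\ell_F^2},\qquad\Theta_2=\Theta_0+\mu k_2\ell_Q+\eta\ell_S,\\ L_1^U=L_G+L_m,\qquad L_1^V=\ell_1L_A+\ell_2L_B+\ell_3L_C+\ell_4L_D+L_{N_1},\\ L_1^J=\sigma L_E+L_{M_1},\qquad L_0=\mu(k_1L_F+k_2L_Q+L_{N_2})+\eta L_S+L_{M_2}.\end{gathered}$$

**Theorem 3.4.** *Assume (D1), (D2) and*

$$\sigma\ell_E\Theta_2<\min_{0\le t\le\pi/2}\Big[\big(\ell_G\sin(t-\phi)-\ell_m\big)_+^2+\rho^2\big(\Gamma_1\cos(t+\psi)-\Gamma_2\Theta_2\big)_+^2\Big]^{1/2}.\tag{3.8}$$

*Then the set $Sol(\lambda)$ of pairs $(x,y)$ solving (2.2) is nonempty and compact. If (D3) also holds, then (3.6) holds with $s^*=(L_x,L_y)$. Here $L_y=\Theta_2L_x+L_0$, and $L_x$ is the largest $L\ge0$ such that*

$$\Delta_1\big(L,\ \ell_mL+L_1^U,\ \Gamma_2(\Theta_2L+L_0)+L_1^V\big)\le\sigma\ell_E(\Theta_2L+L_0)+L_1^J.\tag{3.9}$$

*These statements are sharp already for $H=\mathbb R^2$ and single-valued $A,\dots,S$ satisfying (D1), (D2\*) and (D3). For any admissible constants satisfying (3.8), one such system attains both $L_x$ and $L_y$. For any admissible constants violating (3.8), one such system has no solution.*

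Here "admissible" means that all constants are nonnegative, $\rho,\mu>0$, $0<\alpha_G\le\ell_G$, $0<\alpha_{A,B}\le\Gamma_1$ and $0<\alpha_F\le k_1\ell_F$.

*Proof.* Use special case (I), with $\rho_1=\rho$ and $\rho_2=\alpha_2^U=\ell_2^U=\alpha_2^V=\ell_2^V=1$. In $N_1$, change $(a,b)$ by (D2) and then $(c,d)$ by nearest points. In $N_2$, change $f$ by (D2) and then $q$ by a nearest point. Note that $\|h-\mu w\|\le\Theta_0\|h\|$ for $w\in K_{\alpha_F,k_1\ell_F}(h)$. Thus (i)–(iii) of Theorem 3.1 hold with

$$\Lambda^U_{11}=\ell_m,\quad\Lambda^V_{12}=\Gamma_2,\quad\Lambda^J_{12}=\sigma\ell_E,\quad\Lambda^V_{21}=\Theta_0+\mu k_2\ell_Q,\quad\Lambda^J_{21}=\eta\ell_S,$$

and all other entries zero. Under (D3), the parameter constants are $L_1^U,L_1^V,L_1^J$ and

$$L_2^U=0,\qquad L_2^V=\mu(k_1L_F+k_2L_Q+L_{N_2}),\qquad L_2^J=\eta L_S+L_{M_2}.$$

The triangle inequality gives $\Delta_2(s,0,b)\ge(s-b)_+$, and $t=0$ gives equality. So the second inequality defining $\mathcal S(0,0,0)$ is $s_2\le\Theta_2s_1$. The first is easiest to satisfy when $s_2$ is largest. Hence $\mathcal S(0,0,0)=\{0\}$ is equivalent to (3.8).

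For $\mathcal S(L^U,L^V,L^J)$ the second inequality is $s_2\le\Theta_2s_1+L_0$, so the greatest element is $(L_x,L_y)$. Theorems 3.1 and 3.2 now give the positive assertions.

For sharpness, let $H=\mathbb C$, $\tau=d_\Omega(\lambda,\lambda_0)$ and $w_1=w_2=0$. Choose complex numbers $\chi,o$ of modulus one with $\operatorname{Re}\chi=\alpha_F/(k_1\ell_F)$ and $1-\mu k_1\ell_F\chi=\Theta_0o$. Set

$$\begin{gathered}F=\ell_F\chi x-oL_F\tau,\qquad Q=-o(\ell_Qx+L_Q\tau),\qquad S=o(\ell_Sx+L_S\tau),\\ N_2=k_1f+k_2q-oL_{N_2}\tau,\qquad M_2(y,s,\lambda)=\{-(\eta s+oL_{M_2}\tau)/\mu\}.\end{gathered}$$

The second inclusion of (2.2) becomes $y=o(\Theta_2x+L_0\tau)$.

If (3.8) holds, apply Lemma 2.2(b) to (3.9) with $L=L_x$, and set

$$\begin{aligned}G&=\kappa x+\theta L_G\tau,& m&=-\theta(\ell_mx+L_m\tau),\\ A&=\ell_A\kappa'x/\Gamma_1+\theta'L_A\tau,& B&=\ell_B\kappa'x/\Gamma_1+\theta'L_B\tau,\\ C&=\theta'(\ell_Cy/o+L_C\tau),& D&=\theta'(\ell_Dy/o+L_D\tau),\\ E&=\theta''(\ell_Ey/o+L_E\tau),& N_1&=\ell_1a+\ell_2b+\ell_3c+\ell_4d+\theta'L_{N_1}\tau.\end{aligned}$$

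Finally let $M_1(u,e,\lambda)=M_\rho^\nu(u,\sigma e+\theta''L_{M_1}\tau)$. These data satisfy (D1), (D2\*) and (D3). By (2.4) and (3.7), the unique solution is $(x,y)=(L_x\tau,oL_y\tau)$.

If (3.8) fails, use the same formulas with $\tau\equiv0$, applying Lemma 2.2(b) to $\Delta_1(1,\ell_m,\Gamma_2\Theta_2)\le\sigma\ell_E\Theta_2$. Eliminating $y$ leaves two homogeneous real linear equations for $x\in\mathbb R^2$, with the nonzero solution $x=1$. Adding suitable constants to $m$ and $w_1$ makes them inconsistent. □

**Remark 3.2.** Put

$$\beta_1=\ell_m+\sqrt{1-2\alpha_G+\ell_G^2},\qquad\beta_2=\sqrt{1-2\rho\alpha_{A,B}+\rho^2\Gamma_1^2}.$$

Condition (3.3) of [7] is used there only to obtain

$$\Theta_2<1,\qquad2\beta_1+\beta_2+\rho\Gamma_2+\sigma\ell_E<1.\tag{3.10}$$

The Cauchy–Schwarz inequality gives $\ell_G\sin(t-\phi)-\ell_m\ge\sin t-\beta_1$ and $\rho\Gamma_1\cos(t+\psi)\ge\cos t-\beta_2$. Hence (3.8) already follows from

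$$\sqrt{\beta_1^2+(\beta_2+\rho\Gamma_2\Theta_2)^2}+\sigma\ell_E\Theta_2<1,$$

and in particular from (3.10). Unlike (3.10), condition (3.8) requires neither $\Theta_2<1$ nor $\frac12<\ell_G<\frac32$.

We also do not need the assumption of [7] that the range of $G-m$ meets $\operatorname{dom}M_1(\cdot,e,\lambda)$. Our examples satisfy it whenever $\ell_m<\alpha_G$, since $G-m$ is then onto.

Lipschitz continuity of the solution set does not by itself allow a continuous choice of solutions. The next theorem provides one, in the spirit of Ricceri's theorem [18] on fixed point sets of convex-valued contractions. Let $\widehat{Sol}(\lambda)\subset H^{11}$ be the *full solution set*, consisting of all $(x,y,\gamma)$ that solve (2.2).

**Theorem 3.5.** *Assume (D1), (D2\*), (D3) and (3.8), and let $A,\dots,S$ have convex values.*

(a) *There is a continuous $\mathcal R:H^{11}\times\Omega\to H^{11}$ such that $\mathcal R(\cdot,\lambda)$ is a retraction onto $\widehat{Sol}(\lambda)$ for every $\lambda$. Each $\widehat{Sol}(\lambda)$ is a compact absolute retract, and each $Sol(\lambda)$ is path connected.*

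(b) *Every continuous selection of $\widehat{Sol}$ on a closed subset of $\Omega$ extends to a continuous selection on $\Omega$.*

(c) *For each $\varepsilon>0$, every point of $\widehat{Sol}(\lambda_0)$ lies on a continuous selection $(x(\lambda),y(\lambda),\gamma(\lambda))$, defined on $\Omega$, such that*

$$\|x(\lambda)-x(\lambda_0)\|\le(L_x+\varepsilon)d_\Omega(\lambda,\lambda_0),\qquad\|y(\lambda)-y(\lambda_0)\|\le(L_y+\varepsilon)d_\Omega(\lambda,\lambda_0).$$

*Proof.* Let $\operatorname{pr}_K$ denote the metric projection onto a compact convex set $K$. It is nonexpansive, and its variational characterization gives

$$\|\operatorname{pr}_K\gamma-\operatorname{pr}_{K'}\gamma\|^2\le\big(\operatorname{dist}(\gamma,K)+\operatorname{dist}(\gamma,K')\big)\tilde H(K,K').$$

Thus $\operatorname{pr}_{\mathcal G(x,y,\lambda)}\gamma$ is jointly continuous in all its arguments.

Now let $Z$ consist of the triples $(p,\gamma,\lambda)$ with $p=(x,y,z_1,z_2)\in H^4$ and $\gamma\in\mathcal G(x,y,\lambda)$. Define the continuous residual $r$ by (3.1), with

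$$\begin{aligned}u&=\big(g-m(x,\lambda),\ y\big),\\ v&=\big(N_1(a,b,c,d,\lambda)-w_1,\ y-x-w_2+\mu N_2(f,q,\lambda)\big),\\ j&=\big(J_\rho^{M_1(\cdot,e,\lambda)}(z_1),\ J_\mu^{M_2(\cdot,s,\lambda)}(z_2)\big).\end{aligned}$$

Its zeros are the full solutions, supplemented by $z=u-\boldsymbol\rho v$.

Let $\Sigma$ translate $p$ and project $\gamma$ onto the new value of $\mathcal G$. This mapping is continuous and chooses a nearest point in each of the nine factors. By (D1) and (D2\*), the resulting increments satisfy (3.5) with the constants in the proof of Theorem 3.4. So Lemma 2.4 applies with the same $\mathcal T$ and gives a continuous $R$. The fibres of $Z$ over $(p,\lambda)$ are compact. Step 3 of the proof of Theorem 3.1 therefore applies unchanged, and $\widehat{Sol}(\lambda)$ is compact.

(a) Given $(x,y,\gamma,\lambda)$, project $\gamma$ onto $\mathcal G(x,y,\lambda)$, put $z=u-\boldsymbol\rho v$, apply $R$, and discard $z$ and $\lambda$. This defines $\mathcal R$. A retract of a Hilbert space is an absolute retract and is path connected. The set $Sol(\lambda)$ is a continuous image of it.

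(b) By Dugundji's theorem [8], a continuous mapping from a closed subset of a metric space into a normed space extends continuously to the whole space. Extend the given selection to $\varphi:\Omega\to H^{11}$, and take $\lambda\mapsto\mathcal R(\varphi(\lambda),\lambda)$.

(c) Let $(p_0,\gamma_0,\lambda_0)$ be the zero corresponding to the given solution $(x_0,y_0,\gamma_0)$. Put

$$\omega(\lambda)=\big(p_0,\operatorname{pr}_{\mathcal G(x_0,y_0,\lambda)}\gamma_0,\lambda\big).$$

By (D1) and (D3), $r(\omega(\lambda))=(u^0-j^0,\boldsymbol\rho v^0-j^0)$, where

$$(|u^0|,|v^0|,|j^0|)\le d_\Omega(\lambda,\lambda_0)(L^U,L^V,L^J).$$

In particular, $\|r(\omega(\lambda))\|$ is at most a fixed multiple of $d_\Omega(\lambda,\lambda_0)$. Choose the tolerance in Lemma 2.4 small enough. By (2.8) and (3.3), the continuous branch $R(\omega(\lambda))$ then satisfies the stated estimates. □

**Remark 3.3.** Convexity cannot be omitted from Theorem 3.5. Take $H=\Omega=\mathbb C$, $A=F=G=I$, $N_1=a-c$, $N_2=f$ and $C(y,\lambda)=\{w:w^2=\lambda\|\lambda\|\}$. Let the remaining mappings and $w_1,w_2$ be zero. All the other hypotheses hold, but the first inclusion reads $x^2=\lambda\|\lambda\|$. The solution set is disconnected for $\lambda\ne0$, and there is no continuous selection on $\Omega$.

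## 4. Conclusion

For systems (2.1) satisfying (i)–(iii) of Theorem 3.1, condition (2.6) gives a nonempty compact solution set. If the data are also Lipschitz in the parameter, the solution set moves with the componentwise Lipschitz constants $s^*$. In dimension at least two, both the condition and the constants are optimal over the class of data with the prescribed constants, although an individual system may behave better.

For the system of Ding and Yao, the condition is (3.8) and the constants are determined by (3.9). With convex values and their original monotonicity assumptions, the same condition also gives continuous retractions onto the full solution sets and a continuous branch through every solution.
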